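\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}

\title{A criterion for uniform consistency of the Kolmogorov test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Keywords: Kolmogorov test, uniform consistency, Anderson inequality, Kolmogorov--Petrovsky test.

\begin{abstract}
We give an explicit necessary and sufficient condition for the Kolmogorov test of a given level to be uniformly consistent on an arbitrary sequence of sets of alternatives. We also show that a deviation of size $an^{-1/2}$ away from the endpoints guarantees a gain in power of exact order $a^3$ as $a\to0$. For consistency at all levels the condition simplifies, and it extends to every dimension and every null distribution.
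\end{abstract}

\section{Introduction}

Denote by $\Im$ the set of all distribution functions on $[0,1]$, continuous or not. We observe independent random variables $X_1,\dots,X_n$ with distribution function $F\in\Im$. The problem is to test
$$\mathbb H_0: F=F_0,\qquad F_0(x)=x,$$
against
$$\mathbb H_n: F\in\Upsilon_n\subset\Im .$$
If $F$ has a density $1+f$, the alternatives may also be given in the form $f\in\Psi_n$. Put
$$T(F)=\sup_{0\le x\le1}|F(x)-x|.$$
The Kolmogorov test rejects $\mathbb H_0$ when $\sqrt n\,T(\hat F_n)>c_n$, where $\hat F_n$ is the empirical distribution function. We ask for which sets $\Upsilon_n$ its power stays above its level by a positive amount.

The local power of this test has long been studied \cite{chib,ing,ms,jan}. For the one-sided test, Birnbaum \cite{bir} found sharp bounds on the power at a given distance from the hypothesis. The two-sided test lacks the monotonicity of the one-sided test, and Massey \cite{massey} showed that it is biased.

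For several tests of quadratic type, Ermakov \cite{er1} proved that uniform consistency is equivalent to separation of the alternatives from the hypothesis in the distance generating the test. By Massey's example this fails for the Kolmogorov test. The closest earlier result is a sufficient condition, also due to Ermakov \cite[Theorem 3.3]{er2}. It concerns the sets
$$\Theta_n(e_1,e_2,a)=\Bigl\{F\in\Im:\ \sqrt n\sup_{e_1\le x\le e_2}|F(x)-x|>a\Bigr\}$$
with $0<e_1<e_2<1$ and $a>0$. It asserts uniform consistency on the part of these sets where the derivative of $\sqrt n(F-F_0)$ lies in a fixed compact subset of $\mathbb L_2(0,1)$. Another version of \cite{er2} states the theorem for all continuous strictly increasing $F$, so we do not count the mere removal of compactness as new. In either form the condition is not necessary, and no bound on the gain in power is given.

We answer three questions, without regularity assumptions on the alternatives.

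\medskip
{\sl i. Which sets of alternatives are uniformly consistent at a given level?}

\smallskip
They are exactly those on which an explicit functional $S_n+J_n$ is bounded away from zero (Theorem \ref{t1}). Here $S_n$ is a weighted Kolmogorov distance. The term $J_n$ is an integral of Kolmogorov--Petrovsky type which accounts for deviations near the endpoints.

\medskip
{\sl ii. Which sets are uniformly consistent at all levels?}

\smallskip
Here only $S_n$ and $T$ matter (Theorem \ref{t2}). The same answer holds for the multivariate Kolmogorov test with any null distribution (Theorem \ref{t5}).

\medskip
{\sl iii. How much power is guaranteed on $\Theta_n(e_1,e_2,a)$?}

\smallskip
Along a fixed smooth direction the gain in power is quadratic in the size of the deviation \cite{ms}. We show that the smallest gain on $\Theta_n(e_1,e_2,a)$ is of order $a^3$, and we find its coefficient up to a factor $1.72$ (Theorem \ref{t3}).

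\medskip
The proofs use two Gaussian estimates. The first is a quantitative form of Anderson's inequality \cite{and} that needs the value of the shift at only one point. Strictness of Anderson's inequality is known \cite{lrz}, its use in the present problem comes from \cite{er2}, and bounds of a different form were obtained by Pinelis \cite{pin}. Our argument keeps the remainder in the classical transport proof of the Pr\'ekopa--Leindler inequality (see \cite{gar}).

The second is a two-sided bound for the probability that the Ornstein--Uhlenbeck process crosses an arbitrary boundary. It is a version of the Kolmogorov--Petrovsky test \cite{erd}, proved by the usual moment method. A bound for a constant level on an arbitrary set of times is given in \cite{klm}.

Section \ref{sdef} contains the definitions. The results for distribution functions are stated in Section \ref{sdf}, and their consequences for densities in Section \ref{sden}. All proofs are in the Appendix.

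We write $\|\cdot\|$ for the supremum norm, $b$ for the Brownian bridge, and $\varphi$ and $\bar\Phi$ for the standard normal density and tail. The letter $C$ denotes positive constants that may change from line to line. The relation $A\asymp B$ means $C^{-1}\le A/B\le C$. The infimum of the empty set is $+\infty$.

\section{Main definitions}\label{sdef}

\subsection{Consistency}

Fix $0<\alpha<1$, define $c$ by $\Pb(\|b\|>c)=\alpha$, and fix critical values $c_n\to c$. Let $K_n$ be the test rejecting when $\sqrt n\,T(\hat F_n)>c_n$. Its level $\alpha(K_n)$ tends to $\alpha$. Let $\beta(K_n,F)$ be its probability of accepting under $F$, and let $\beta(K_n,\Upsilon_n)$ be the supremum of this probability over a nonempty set $\Upsilon_n$.

Following \cite{er2}, the sets $\Upsilon_n$ are called {\sl $\alpha$-uniformly consistent} if
$$\limsup_{n\to\infty}\beta(K_n,\Upsilon_n)<1-\alpha ,$$
and {\sl uniformly consistent} if this is so for every $\alpha$. For one-point sets we say {\sl $\alpha$-consistent}. The first property can depend on the sequence $c_n$ and not only on its limit (Theorem \ref{t4}). The second does not depend on the choice of critical values (Theorem \ref{t2}).

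\subsection{The functionals $S_n$ and $J_n$}

Extend $F\in\Im$ by $F(x)=x$ for $x\notin[0,1]$. Put
$$u(x)=\sqrt n\,(F(x)-x),\qquad S_n(F)=\sup_{0\le x\le1}x(1-x)|u(x)|.$$
For $1\le k\le n$ let
$$t_k=\frac k{n+1},\qquad \sigma_k=\sqrt{t_k(1-t_k)},\qquad s_k=\log\frac{t_k}{1-t_k},$$
$$x_k^+=\frac{k-1}n+\frac{c_n}{\sqrt n},\qquad x_k^-=\frac kn-\frac{c_n}{\sqrt n}.$$
Define the {\sl margins}
$$g_k^+=\sqrt n\,\bigl(F(x_k^+)-t_k\bigr),\qquad g_k^-=\sqrt n\,\bigl(t_k-F(x_k^--0)\bigr),\qquad g_k=\min(g_k^+,g_k^-).$$
They measure how far the $k$th order statistic may fluctuate without causing rejection; see (\ref{acc}). By definition,
\begin{equation}\label{marg}
|g_k^+-c_n-u(x_k^+)|\le n^{-1/2},\qquad |g_k^--c_n+u(x_k^--0)|\le n^{-1/2}.
\end{equation}
Put $z_k=\max(1,g_k/\sigma_k)$. For a nonempty set $D$ of indices let
\begin{equation}\label{defJ}
h_D(s)=\min_{k\in D}z_k\,e^{|s-s_k|/2},\qquad J(D)=\frac14\int_{-\infty}^\infty h_D(s)\,\varphi(h_D(s))\,ds,
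\end{equation}
and let $J(\emptyset)=0$. Finally,
$$D_n(F)=\{k:\ g_k<c_n/2\},\qquad J_n(F)=J(D_n(F)).$$

Since $x\varphi(x)$ decreases on $[1,\infty)$, the set function $J$ is monotone and subadditive. A change of variable gives $J(\{k\})=\bar\Phi(z_k)$. Hence
\begin{equation}\label{Jb}
\max_{k\in D}\bar\Phi(z_k)\le J(D)\le\sum_{k\in D}\bar\Phi(z_k).
\end{equation}

\section{Consistency of alternatives given by distribution functions}\label{sdf}

\begin{theorem}\label{t1}
Arbitrary sets $\Upsilon_n\subset\Im$ are $\alpha$-uniformly consistent if and only if
$$\liminf_{n\to\infty}\ \inf_{F\in\Upsilon_n}\bigl(S_n(F)+J_n(F)\bigr)>0 .$$
\end{theorem}

\begin{theorem}\label{t2}
Arbitrary sets $\Upsilon_n\subset\Im$ are uniformly consistent if and only if, for every $M>0$,
\begin{equation}\label{all}
\liminf_{n\to\infty}\ \inf\{S_n(F):\ F\in\Upsilon_n,\ \sqrt n\,T(F)\le M\}>0 .
\end{equation}
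\end{theorem}

To describe the gain in power, let
$$\omega_c(t)=\frac{2c}{t^{3/2}}\sum_{j=0}^\infty(-1)^j(2j+1)\,\varphi\Bigl(\frac{(2j+1)c}{\sqrt t}\Bigr)
=\frac{2c}{t^{3/2}}\,\varphi\Bigl(\frac c{\sqrt t}\Bigr)\prod_{j=1}^\infty\bigl(1-e^{-4jc^2/t}\bigr)^3 .$$
This is the density of the exit time of Brownian motion from $(-c,c)$. The second equality is Jacobi's identity, and it shows that $\omega_c>0$. For $0<e_1<e_2<1$ put
$$\rho=\sqrt{2\pi}\min_{e_1\le t\le e_2}\omega_c(t)\,\omega_c(1-t),\qquad
\kappa=\frac{32\pi}{3\,\Gamma(1/4)^4}=0.1939\ldots,$$
$$\Delta_n(a)=1-\alpha(K_n)-\beta\bigl(K_n,\Theta_n(e_1,e_2,a)\bigr).$$

\begin{theorem}\label{t3}
For every $\varepsilon>0$ there are $a_0>0$, $n_0$ and $C$ such that, for $0<a\le a_0$ and $n\ge n_0$,
$$(\kappa-\varepsilon)\,\rho\,a^3-C\frac{\log n}{\sqrt n}\ \le\ \Delta_n(a)\ \le\ \Bigl(\frac13+\varepsilon\Bigr)\rho\,a^3+C\frac{\log n}{\sqrt n}.$$
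\end{theorem}

Since $\Delta_n(a)$ is nondecreasing in $a$, the sets $\Theta_n(e_1,e_2,a)$ are uniformly consistent for every $a>0$. This contains Theorem 3.3 of \cite{er2}. Moreover, $\Delta_n(a_n)\asymp a_n^3$ whenever $a_n\to0$ and $a_n^3\sqrt n/\log n\to\infty$. We do not determine the exact coefficient between $\kappa$ and $1/3$.

If the endpoints are included, there is a threshold.

\begin{theorem}\label{t4}
Let $a_n$ be a bounded positive sequence. The sets $\Theta_n(0,1,a_n)$ are $\alpha$-uniformly consistent if and only if $a_n\ge c_n$ for all large $n$.
\end{theorem}

The necessity here is Massey's example \cite{massey}.

Theorem \ref{t2} does not depend on the order structure of the line. Let $\mathcal C$ be a countable Vapnik--Chervonenkis class of measurable subsets of a sample space. Assume that $\mathcal C$ contains $\emptyset$ and is closed under finite intersections. Let the null distribution $P_0$ satisfy $0<P_0(A)<1$ for some $A\in\mathcal C$. For a distribution $P$ put
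$$T(P)=\sup_{A\in\mathcal C}|P(A)-P_0(A)|,$$
$$S_n(P)=\sqrt n\,\sup_{A\in\mathcal C}P_0(A)(1-P_0(A))\,|P(A)-P_0(A)|.$$
The test rejects when $\sqrt n\,T(\hat P_n)>c_n$, where $\hat P_n$ is the empirical measure and $c_n\to c$. Its limiting level is $\alpha=\Pb(\|\xi\|>c)$, where $\xi$ is the $P_0$-Brownian bridge indexed by $\mathcal C$. Uniform consistency means $\alpha$-uniform consistency for every $c\in(0,\infty)$.

\begin{theorem}\label{t5}
In this setting, arbitrary sets $\Upsilon_n$ of distributions are uniformly consistent if and only if (\ref{all}) holds for every $M>0$.
\end{theorem}

Lower orthants with rational vertices give the Kolmogorov test in $\mathbb R^d$ for any nondegenerate null distribution, including discrete ones. Intervals and rectangles give tests of Kuiper type.

\section{Consistency of alternatives given by densities}\label{sden}

Here $F(x)=x+\int_0^xf(t)\,dt$, where $1+f$ is a density. As in \cite{er2}, we consider densities that approach the hypothesis at rate $n^{-r}$ in $\mathbb L_\infty$. This restriction moves the threshold of Theorem \ref{t4} by an amount of order $n^{r/2-1/4}$.

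\begin{theorem}\label{t6}
Let $0<r<1/2$, $L>0$ and $a_n\asymp1$. The sets
$$\Psi_n=\{f:\ \|f\|_\infty\le Ln^{-r},\ \sqrt n\,T(F)>a_n\}$$
are $\alpha$-uniformly consistent if and only if
$$\limsup_{n\to\infty}n^{1/4-r/2}(c_n-a_n)<\infty.$$
\end{theorem}

The next result shows that $J_n$ cannot be replaced in Theorem \ref{t1} by the maximum in (\ref{Jb}). Fix $\gamma\in\mathbb R$. For large $n$ put
$$w_n=(2\log\log n+\gamma\log\log\log n)^{1/2}.$$
Let $u_n$ be the continuous function with
$$u_n(x)=c_n-w_n\sqrt x\qquad\text{for } n^{-1/4}\le x\le n^{-1/8}$$
which vanishes at $0$ and on $[2n^{-1/8},1]$ and is linear on the two remaining intervals. Put $f_n=n^{-1/2}u_n'$, so that $\|f_n\|_\infty\asymp n^{-1/4}$.

\begin{theorem}\label{t7}
The sequence $f_n$ is $\alpha$-consistent if and only if $\gamma\le1$. For every $\gamma$ we have $S_n(F_n)\to0$ and $\min_{k\in D_n(F_n)}z_k\to\infty$.
\end{theorem}

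\section{Appendix}

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, with empirical distribution function $G_n$ and order statistics $U_{(k)}$. We take $X_i=Q(U_i)$, where $Q(t)=\inf\{x:F(x)\ge t\}$. Put
$$\nu_n(t)=\sqrt n\,(G_n(t)-t),\qquad Z_k=\sqrt n\,(U_{(k)}-t_k),\qquad k^*=\min(k,n+1-k).$$
We use four known results.

\medskip\noindent
{\bf A} (Pr\'ekopa \cite{pre}). For a centred Gaussian process $\eta$ on a countable set, the function $(x,r)\mapsto\Pb(\|\eta+x\|\le r)$ is log-concave. The countable case is a decreasing limit of finite ones. The function is even in $x$, so it is largest at $x=0$; this is Anderson's inequality.

\smallskip\noindent
{\bf B} (Koml\'os, Major and Tusn\'ady \cite{kmt}). For $n\ge2$ there is a coupling with $\Pb(\|\nu_n-b\|>\delta_n)\le1/n$, where $\delta_n=C_0n^{-1/2}\log n$ and $C_0$ is absolute.

\smallskip\noindent
{\bf C} (Cs\"org\H o, Cs\"org\H o, Horv\'ath and Mason \cite[Theorem 2.1]{cchm}, with exponent $1/3$). There is a coupling with Brownian bridges $b_n$ such that
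$$M_n:=\max_{1\le k\le n}(k^*)^{1/3}\,|Z_k-b_n(t_k)|/\sigma_k=O_P(1).$$
In particular, $\max_k|Z_k-b_n(t_k)|\to0$ in probability.

\smallskip\noindent
{\bf D} (\cite[Sections 2.8.3 and 1.12]{vw}). Let $\mathcal C$ be a countable Vapnik--Chervonenkis class. Suppose that the covariances of its indicators under $P_n$ converge uniformly to those under $P_0$. Then, under $P_n$, the process $\sqrt n(\hat P_n-P_n)$ converges weakly in $\ell^\infty(\mathcal C)$ to the $P_0$-Brownian bridge $\xi$. Expectations converge uniformly over functionals with a common bound and Lipschitz constant. The limit $\xi$ is tight, and its paths are uniformly continuous in its $\mathbb L_2$ semimetric.

\subsection{A quantitative Anderson inequality}

Let $\xi$ be a centred Gaussian process on a countable set, and let $t_0$ be a point with $\sigma^2=\Eb\,\xi(t_0)^2>0$. Write $\xi=\eta+\xi(t_0)\chi$, where $\chi(t)=\Eb[\xi(t)\xi(t_0)]/\sigma^2$. Then $\eta$ is independent of $\xi(t_0)$. With $\varphi_\sigma$ the $N(0,\sigma^2)$ density and $c>0$, put
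$$q(y)=\varphi_\sigma(y)\,\Pb(\|\eta+y\chi\|\le c),\qquad
R(\theta)=\int_0^c\Bigl(\sqrt{q(y)^2+\theta^2}-q(y)\Bigr)dy.$$
Thus $q$ is the density of $\xi(t_0)$ on the event $\{\|\xi\|\le c\}$, and
$$\beta_0:=\Pb(\|\xi\|\le c)=2\int_0^cq(y)\,dy .$$

\begin{proposition}\label{pA}
Let $v$ be any function with $|v(t_0)|\ge a>0$. Then, for all $0<\varepsilon<1$ and $\theta>0$,
\begin{equation}\label{and}
\beta_0-\Pb(\|\xi+v\|\le c)\ge
\min\Bigl\{\beta_0\bigl(1-e^{-\varepsilon^2a^2/(2\sigma^2)}\bigr),\ 2(1-\varepsilon)a\theta-2R(\theta)\Bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $v(t_0)\ge a$ and that $\beta:=\Pb(\|\xi+v\|\le c)>0$. Put
$$p(y)=\varphi_\sigma(y)\,\Pb(\|\eta+y\chi+v\|\le c).$$
The function $m\chi$ is the midpoint of $(m-d)\chi+v$ and $(m+d)\chi-v$. Also, $\varphi_\sigma(m-d)\varphi_\sigma(m+d)=\varphi_\sigma(m)^2e^{-d^2/\sigma^2}$. So {\bf A} and the symmetry of $\eta$ give
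\begin{equation}\label{mid}
\sqrt{p(m-d)\,p(-m-d)}\le q(m)\,e^{-d^2/(2\sigma^2)},\qquad m,d\in\mathbb R .
\end{equation}

The function $p$ is log-concave with integral $\beta$. It is therefore positive and continuous on the interior $(y_0,y_1)$ of its support. It vanishes unless $|y+v(t_0)|\le c$. Hence $y_1\le c-a$ and $l:=(y_1-y_0)/2\le c$.

For $0<\tau<\beta$ define $y(\tau)$ by $\int_{y_0}^{y(\tau)}p=\tau$, and put $w(\tau)=-y(\beta-\tau)$. Both functions are continuously differentiable, with $y'=1/p(y)$ and $w'=1/p(-w)$. Thus $m=(y+w)/2$ maps $[\beta/2,\beta)$ diffeomorphically onto $[0,l)$.

Regard $\tau$ and $d=(w-y)/2$ as functions of $m$. From $y=m-d$ and $w=m+d$ we get $|d'|<1$ and
$$\tau'(m)=p(m-d)(1-d')=p(-m-d)(1+d').$$
Taking the geometric mean of these two expressions and using (\ref{mid}), we obtain
$$\frac\beta2=\int_0^l\tau'(m)\,dm\le\int_0^lq\,\sqrt{1-d'^2}\;e^{-d^2/(2\sigma^2)}\,dm .$$
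We have $d(l-0)=l-y_1$. Continue $d$ to $[l,c]$ with slope $1$. Then $d(c)=c-y_1\ge a$, and
\begin{equation}\label{var}
\beta_0-\beta\ge2\int_0^cq\Bigl(1-\sqrt{1-d'^2}\;e^{-d^2/(2\sigma^2)}\Bigr)dm .
\end{equation}

If $d\ge\varepsilon a$ on all of $[0,c]$, then (\ref{var}) gives the first term in (\ref{and}). Otherwise $\int_0^c|d'|\,dm\ge(1-\varepsilon)a$. The Cauchy--Schwarz inequality gives
$$q\sqrt{1-d'^2}+\theta|d'|\le\sqrt{q^2+\theta^2},$$
and (\ref{var}) then gives the second term.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

Let $q_{c,t}$ be the function $q$ for $\xi=b$ and $t_0=t$. By the Markov property,
$$q_{c,t}(y)=\sqrt{2\pi}\,\pi_t(y)\,\pi_{1-t}(y),\qquad
\pi_t(y)=t^{-1/2}\sum_{j\in\mathbb Z}(-1)^j\varphi\Bigl(\frac{y-2jc}{\sqrt t}\Bigr),\quad |y|<c.$$
Here $\pi_t$ is the density at time $t$ of Brownian motion started at $0$ and killed at $\pm c$. The series is smooth in $(c,t,y)$, positive for $|y|<c$, and zero at $y=c$, with $\pi_t'(c)=-\omega_c(t)$. Consequently:

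\smallskip
$(*)$ The ratio $q_{c,t}(c-r)/r^2$ extends to a continuous positive function of $c>0$, $0<t<1$ and $0\le r\le c$. At $r=0$ it equals $\sqrt{2\pi}\,\omega_c(t)\omega_c(1-t)$.

\medskip
{\it Lower bound.} Let $0<t<1$ and $x=Q(t)$. Since $Q$ is monotone, $\hat F_n(x-0)\le G_n(t)\le\hat F_n(x)$. Hence $|G_n(t)-Q(t)|\le T(\hat F_n)$, that is,
\begin{equation}\label{shift}
\sqrt n\,T(\hat F_n)\ge\sup_{0<t<1}|\nu_n(t)+v(t)|,\qquad v(t)=\sqrt n\,(t-Q(t)).
\end{equation}

Let $a\le1$ and $F\in\Theta_n(e_1,e_2,a)$. Choose $x_0\in[e_1,e_2]$ with $|u(x_0)|>a$. If $u(x_0)>a$, put $t_0=x_0+a/\sqrt n$; then $Q(t_0)\le x_0$. If $u(x_0)<-a$, put $t_0=x_0-a/\sqrt n$; then $Q(t_0)>x_0$. In both cases $|v(t_0)|\ge a$.

Index the bridge by $t_0$ and the rationals in $(0,1)$, and put $c'=c_n+\delta_n$. By (\ref{shift}), {\bf B} and the boundedness of the density of $\|b\|$,
$$1-\alpha(K_n)-\beta(K_n,F)\ge\Pb(\|b\|\le c')-\Pb(\|b+v\|\le c')-C\delta_n .$$
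We apply Proposition \ref{pA} with $c'$ in place of $c$. Fix $0<\varepsilon<1$. By $(*)$ there is $r_0>0$ such that, for large $n$ and uniformly in $a$ and $F$,
$$q(c'-r)\ge(1-\varepsilon)\rho r^2\quad(0\le r\le r_0),\qquad q(c'-r)\ge C^{-1}\quad(r_0\le r\le c').$$

Let $I=\int_0^\infty(1+r^4)^{-1/2}dr=\Gamma(1/4)^2/(4\sqrt\pi)$, so that $\kappa=2/(3I^2)$. Differentiation in $\theta$ shows that, for $\mu>0$,
$$\int_0^\infty\Bigl(\sqrt{\mu^2r^4+\theta^2}-\mu r^2\Bigr)dr=\tfrac23\,I\,\theta^{3/2}\mu^{-1/2}.$$
The expression $\sqrt{q^2+\theta^2}-q$ decreases in $q$ and is at most $\theta^2/(2q)$. Therefore
$$R(\theta)\le\tfrac23\,I\,\theta^{3/2}\bigl((1-\varepsilon)\rho\bigr)^{-1/2}+C\theta^2 .$$
Take $\theta=(1-\varepsilon)^3\rho a^2/I^2$. The second term in (\ref{and}) is then at least $(1-\varepsilon)^4\kappa\rho a^3-Ca^4$, and the first is at least $C^{-1}a^2$. Since $\varepsilon$ is arbitrary, the lower bound follows.

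\medskip
{\it Upper bound.} Let $x_0$ attain the minimum defining $\rho$. Put $a'=a+\delta_n$ and $t_0=x_0+a'/\sqrt n$. Let $F=t_0$ on $[x_0,t_0)$ and $F(x)=x$ elsewhere. Then $F\in\Theta_n(e_1,e_2,a)$.

The function $\sqrt n(\hat F_n(x)-x)$ equals $\nu_n(x)$ outside $[x_0,t_0)$. On this interval it lies between $\nu_n(t_0)$ and $\nu_n(t_0)+a'$. So the test accepts when $\|\nu_n\|\le c_n$ and $\nu_n(t_0)\le c_n-a'$. By {\bf B},
$$\Delta_n(a)\le\Pb\bigl(\|\nu_n\|\le c_n,\ \nu_n(t_0)>c_n-a'\bigr)\le\int_0^{a+3\delta_n}q_{c',t_0}(c'-r)\,dr+\frac1n .$$
For small $a$ and large $n$, property $(*)$ bounds the integral by $(\frac13+\varepsilon)\rho(a+3\delta_n)^3$. This proves the upper bound. \qed

\subsection{Proof of Theorem \ref{t1}}

Let $Y$ be the continuous centred Gaussian process on $\mathbb R$ with covariance $e^{-|s-s'|/2}$. It is Markov and reversible.

\begin{lemma}\label{lOU}
Let $D$ be finite. For $k\in D$ let $s_k$ be distinct real numbers and let $z_k\ge1$. Define $J=J(D)$ by (\ref{defJ}). There is an absolute constant $C$ such that
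\begin{align}
\Pb\bigl(\exists k\in D:\ Y(s_k)>z_k-2/z_k\bigr)&\le CJ,\label{up}\\
\Pb\bigl(\exists k\in D:\ Y(s_k)>z_k+1/z_k\bigr)&\ge C^{-1}\min(J,1).\label{low}
\end{align}
\end{lemma}

\begin{proof}
Assume $D\ne\emptyset$ and write $h=h_D$. Then $h\ge1$ and $h(s')\le h(s)e^{|s-s'|/2}$. Put
$$\Lambda=\int_{-\infty}^\infty h(s)^2\,\mathbf 1\{Y(s)>h(s)\}\,ds .$$
For $x\ge1$ we have $\varphi(x)/(2x)\le\bar\Phi(x)\le\varphi(x)/x$. Hence $2J\le\Eb\Lambda\le4J$.

\smallskip
{\it Step 1: proof of (\ref{up}).} On the event in (\ref{up}), let $s_k$ be the first time at which the inequality holds, and put $h_0=h(s_k)$. Since $h_0\le z_k$, we have $Y(s_k)>h_0-2/h_0$. For $\delta\in[h_0^{-2}/2,\,h_0^{-2}]$ write
$$e^{\delta/2}Y(s_k+\delta)=Y(s_k)+\sqrt{e^\delta-1}\,\zeta,$$
where $\zeta$ is standard normal and independent of the path up to $s_k$.

The number $x=h_0\sqrt{e^\delta-1}$ lies in $[1/\sqrt2,\sqrt2]$, so $x+2/x<4$. Thus $\zeta>4$ implies $Y(s_k+\delta)>h_0e^{\delta/2}\ge h(s_k+\delta)$. Also $h(s_k+\delta)^2\ge h_0^2/e$. So the conditional mean of $\Lambda$ on our event is at least $\bar\Phi(4)/(2e)$. This gives (\ref{up}).

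\smallskip
{\it Step 2: the variance of $\Lambda$.} Consider $s,s'$ with $x=h(s)\le y=h(s')$. Put $\delta=|s-s'|$ and $\varrho=e^{-\delta/2}$. Let $V$ be the covariance of the indicators of $\{Y(s)>x\}$ and $\{Y(s')>y\}$. Plackett's formula \cite{pla} and the inequality $y-rx\ge(1-r)y$ give
$$V=\int_0^\varrho\frac{\varphi(x)}{\sqrt{1-r^2}}\,\varphi\Bigl(\frac{y-rx}{\sqrt{1-r^2}}\Bigr)dr
\le\varphi(x)\int_{1-\varrho}^1\tau^{-1/2}e^{-y^2\tau/4}\,d\tau .$$
If $\delta\le1$, then $1-\varrho\ge\delta/4$ and $y\le\sqrt e\,x$. The last integral is at most $Cy^{-1}e^{-y^2\delta/32}$, so
$$x^2y^2V\le Cx\varphi(x)\cdot x^2e^{-x^2\delta/32}.$$
If $\delta>1$, then $1-\varrho\ge1/4$. The integral is at most $2\varrho\,e^{-y^2/16}$, so
$$x^2y^2V\le Cx\varphi(x)\,e^{-\delta/2}.$$
The variance of $\Lambda$ is at most twice the integral of $x^2y^2V$ over such pairs $(s,s')$. Integrating first in $s'$ gives $\operatorname{Var}\Lambda\le CJ$. Therefore
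$$\Pb(\Lambda>0)\ge(\Eb\Lambda)^2/\Eb\Lambda^2\ge C^{-1}\min(J,1).$$

\smallskip
{\it Step 3: return to the points $s_k$.} Let $A=\{\exists k: Y(s_k)>z_k\}$. Write $h=\min(h_1,h_2)$, where the minimum in (\ref{defJ}) is taken over $s_k\ge s$ for $h_1(s)$ and over $s_k\le s$ for $h_2(s)$.

Suppose $Y(s)>h_1(s)$, and let $k$ attain the minimum in $h_1(s)$. Given the path up to $s$, the mean of $Y(s_k)$ is $e^{-(s_k-s)/2}Y(s)>z_k$. So $A$ has conditional probability at least $1/2$. Apply this at the first such time in a finite set of times, and let the set increase to $\mathbb Q$. We obtain
$$\Pb\bigl(\exists s\in\mathbb Q:\ Y(s)>h_1(s)\bigr)\le2\Pb(A).$$
By reversibility the same holds for $h_2$. Since $Y$ and $h$ are continuous, $\Pb(\Lambda>0)\le4\Pb(A)$. Thus
\begin{equation}\label{low0}
\min(J,1)\le C\,\Pb(A).
\end{equation}

Finally, let $J'$ correspond to the levels $z_k'=z_k+1/z_k$. Since $z_k\ge z_k'-2/z_k'$, inequality (\ref{up}) gives $\Pb(A)\le C\min(J',1)$. Using (\ref{low0}) for both families of levels, we get (\ref{low}).
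\end{proof}

We now describe the test through order statistics, as is standard (see, for example, \cite{glf}). Even in the presence of ties,
$$T(\hat F_n)=\max_k\max\{k/n-X_{(k)},\ X_{(k)}-(k-1)/n\}.$$
So the test accepts if and only if $x_k^-\le X_{(k)}\le x_k^+$ for all $k$. Up to a null event this means
\begin{equation}\label{acc}
-g_k^-\le Z_k\le g_k^+,\qquad 1\le k\le n .
\end{equation}
For a sequence $F_n\in\Im$ write $D_n=D_n(F_n)$. Let $E_n$ be the event that (\ref{acc}) fails for some $k\in D_n$. The next two lemmas also hold along subsequences, with the same proofs.

\begin{lemma}\label{lT}
$\Pb(E_n)\to0$ if and only if $J_n(F_n)\to0$.
\end{lemma}

\begin{proof}
Put $W_k=Z_k/\sigma_k$. We first show that each of the two conditions implies
\begin{equation}\label{P}
\min\{z_k:\ k\in D_n,\ k^*=j\}\to\infty\qquad\text{for every fixed }j .
\end{equation}
If $J_n(F_n)\to0$, this follows from (\ref{Jb}).

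Suppose that $j\in D_n$ and $z_j\le C$ along a subsequence. For large $n$ we have $x_j^-<0$, so $g_j^->c_n/2$ by (\ref{marg}). Hence $g_j=g_j^+$, and $E_n$ contains the event $\{W_j>C\}$. The variable $W_j$ converges in law to $(\Gamma_j-j)/\sqrt j$, where $\Gamma_j$ is a sum of $j$ independent standard exponential variables. This limit is unbounded above, so $\Pb(E_n)\not\to0$. The index $n+1-j$ is treated symmetrically.

We may therefore assume (\ref{P}). Split $D_n$ into
$$D'=\{k\in D_n:\ z_k\le(k^*)^{1/4}\},\qquad D''=D_n\setminus D'.$$
By {\bf C} we can arrange that $|W_k-Y(s_k)|\le M_n(k^*)^{-1/3}$. Indeed, $b(t)/\sqrt{t(1-t)}$ is a copy of $Y$ in the time $s=\log(t/(1-t))$.

For every $M$ the series $\sum_j\bar\Phi(j^{1/4}-M)$ converges. By (\ref{P}) and dominated convergence,
$$\sum_{k\in D''}\bar\Phi(z_k-M)\to0 .$$
Hence $J(D'')\to0$ by (\ref{Jb}). For $k\in D''$ we have $z_k=g_k/\sigma_k$, so a failure of (\ref{acc}) at $k$ implies $|Y(s_k)|>z_k-M_n$. As $M_n=O_P(1)$, the probability of a failure in $D''$ tends to zero.

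By (\ref{P}), $\min_{k\in D'}k^*\to\infty$. So, with probability tending to one,
\begin{equation}\label{close}
|W_k-Y(s_k)|\le(k^*)^{-1/4}\le1/z_k\qquad\text{for all }k\in D'.
\end{equation}

Suppose $J_n(F_n)\to0$. By (\ref{Jb}), $z_k=g_k/\sigma_k$ on $D_n$ for large $n$. Apply (\ref{up}) to $Y$ and to $-Y$. With (\ref{close}) this gives $\Pb(E_n)\le CJ(D')+o(1)\to0$.

Conversely, suppose $\Pb(E_n)\to0$. Put $D^\pm=\{k\in D':g_k=g_k^\pm\}$. If $\pm W_k>z_k$ for some $k\in D^\pm$, then $E_n$ occurs. By (\ref{close}) and (\ref{low}),
$$\min(J(D^\pm),1)\le C\,\Pb(E_n)+o(1).$$
Thus $J_n(F_n)\le J(D^+)+J(D^-)+J(D'')\to0$.
\end{proof}

\begin{lemma}\label{lF}
If $S_n(F_n)\to0$, then $\beta(K_n,F_n)=(1-\alpha)(1-\Pb(E_n))+o(1)$.
\end{lemma}

\begin{proof}
Choose integers $m=m_n$ with $m/n\to0$ and $S_n(F_n)+n^{-1/2}=o(m/n)$. Call $k$ central if $k^*>m$, and extreme otherwise.

For central $k$ and large $n$, the points $x_k^\pm$ lie in $[m/(2n),1-m/(2n)]$. By (\ref{marg}), $g_k^\pm\to c$ uniformly over central $k$. In particular, $D_n$ eventually consists of extreme indices.

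By {\bf C}, $\max_{k^*\le m}|Z_k|\to0$ in probability. Extreme indices outside $D_n$ have $g_k\ge c_n/2$. So the probability that (\ref{acc}) fails at one of them tends to zero.

Put $N=n-2m$ and, for $1\le j\le N$,
$$V_j=\frac{U_{(m+j)}-U_{(m)}}{U_{(n+1-m)}-U_{(m)}},\qquad \tau_j=\frac j{N+1}.$$
The $V_j$ are distributed as the order statistics of a uniform sample of size $N$. They are independent of the extreme order statistics, and hence of $E_n$. Moreover,
$$Z_{m+j}=(1-V_j)Z_m+V_jZ_{n+1-m}+\sqrt n\,\frac{N+1}{n+1}\,(V_j-\tau_j).$$
Thus $\max_j|Z_{m+j}|=H_n+o_P(1)$, where $H_n=\sqrt N\max_j|V_j-\tau_j|$ converges in law to $\|b\|$.

The law of $\|b\|$ is continuous. So the event that (\ref{acc}) holds at all central indices differs from $\{H_n\le c\}$ by an event of probability $o(1)$. Therefore
$$\beta(K_n,F_n)=\Pb(H_n\le c)\,(1-\Pb(E_n))+o(1),$$
and $\Pb(H_n\le c)\to1-\alpha$.
\end{proof}

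\begin{proof}[Proof of Theorem \ref{t1}]
It suffices to show that, along any subsequence and for any $F_n\in\Im$,
$$\liminf\beta(K_n,F_n)\ge1-\alpha\quad\Longleftrightarrow\quad S_n(F_n)+J_n(F_n)\to0 .$$
The implication from right to left follows from Lemmas \ref{lT} and \ref{lF}.

Assume the left-hand condition and put $u_n=\sqrt n(F_n-F_0)$. Chebyshev's inequality, applied at each point, gives
\begin{equation}\label{cheb}
\beta(K_n,F_n)\le\tfrac14(\|u_n\|-c_n)^{-2}\qquad\text{if }\|u_n\|>c_n .
\end{equation}
So $\|u_n\|$ is bounded. By Theorem \ref{t3}, $\sup_{[e,1-e]}|u_n|\to0$ for every $0<e<1/2$. Since
$$S_n(F_n)\le e\|u_n\|+\sup_{[e,1-e]}|u_n|,$$
we get $S_n(F_n)\to0$. Lemma \ref{lF} now gives $\Pb(E_n)\to0$, and Lemma \ref{lT} gives $J_n(F_n)\to0$.
\end{proof}

\subsection{Proof of Theorems \ref{t2} and \ref{t5}}

Theorem \ref{t2} is the case of Theorem \ref{t5} in which $\mathcal C$ consists of $\emptyset$ and the intervals $[0,x]$ with rational $x$. We prove Theorem \ref{t5}.

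Since $\xi$ is tight, some ball of any given radius has positive probability. By Anderson's inequality, $\psi(r):=\Pb(\|\xi\|\le r)>0$ for all $r>0$. By {\bf A}, $\psi$ is log-concave, and hence continuous on $(0,\infty)$.

For distributions $P_n$ put $u_n=\sqrt n(P_n-P_0)$ and $\xi_n=\sqrt n(\hat P_n-P_n)$, regarded as functions on $\mathcal C$. If $\|u_n\|$ is bounded, then {\bf D} applies, because $\mathcal C$ is closed under intersections.

\smallskip
{\it Necessity.} If (\ref{all}) fails, then along a subsequence there are $P_n\in\Upsilon_n$ with $\|u_n\|\le M$ and $S_n(P_n)\to0$. Take $c>M$ and let $\mathcal C_\delta=\{A\in\mathcal C:P_0(A)(1-P_0(A))\le\delta\}$. Then
$$\|\xi_n+u_n\|\le\max\Bigl\{\|\xi_n\|+S_n(P_n)/\delta,\ M+\sup_{\mathcal C_\delta}|\xi_n|\Bigr\}.$$
By {\bf D},
$$\liminf\beta(K_n,P_n)\ge1-\alpha-\Pb\Bigl(\sup_{\mathcal C_\delta}|\xi|\ge c-M\Bigr).$$
The paths of $\xi$ are uniformly continuous and $\xi(\emptyset)=0$, so the last probability tends to zero with $\delta$. Thus the sets are not $\alpha$-uniformly consistent.

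\smallskip
{\it Sufficiency.} Assume (\ref{all}). Suppose that, for some $c$ and along a subsequence, there are $P_n\in\Upsilon_n$ with $\liminf\beta(K_n,P_n)\ge\psi(c)$. As in (\ref{cheb}), $\|u_n\|\le M$ for some $M$. By (\ref{all}) there are $a>0$ and sets $A_n\in\mathcal C$ such that, for large $n$,
$$|u_n(A_n)|\ge a,\qquad a/M\le\sigma^2:=P_0(A_n)(1-P_0(A_n))\le1/4 .$$

Let $c<c'\le c+1$. Apply {\bf D} to Lipschitz functions of $\|x+u_n\|$ to get
$$\beta(K_n,P_n)\le\Pb(\|\xi+u_n\|\le c')+o(1).$$
We use Proposition \ref{pA} with $t_0=A_n$, with $c'$ in place of $c$, and with $\varepsilon=1/2$. Here
$$\chi(B)=P_0(B\mid A_n)-P_0(B\mid A_n^c),$$
so $\|\chi\|\le1$. Together with Anderson's inequality this gives, for $0\le y<c'$,
$$q(y)\ge\varphi_\sigma(y)\,\Pb(\|\eta\|\le c'-y)\ge C^{-1}\psi(c'-y),$$
where $C$ does not depend on $n$ or $c'$. Hence
$$\frac{R(\theta)}\theta\le\int_0^{c+1}\min\Bigl(1,\frac{C\theta}{\psi(r)}\Bigr)dr\to0\qquad\text{as }\theta\to0 .$$
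Choose $\theta$ so that this integral is at most $a/4$. Then (\ref{and}) gives $\Pb(\|\xi+u_n\|\le c')\le\psi(c')-\delta$, with $\delta>0$ independent of $n$ and $c'$. Letting $c'\downarrow c$, we get $\limsup\beta(K_n,P_n)\le\psi(c)-\delta$, a contradiction. \qed

\subsection{Proof of Theorems \ref{t4}, \ref{t6} and \ref{t7}}

Put $\lambda=c_n/\sqrt n$. Throughout, $n$ is large.

\begin{proof}[Proof of Theorem \ref{t4}]
Suppose $a_n<c_n$ for infinitely many $n$. For these $n$ let $F=0$ on $[0,\lambda)$ and $F(x)=x$ on $[\lambda,1]$. Then $F\in\Theta_n(0,1,a_n)$. Its margins $g_k^+$ equal those of $F_0$, and its margins $g_k^-$ are no smaller than those of $F_0$. By (\ref{acc}), $\beta(K_n,F)\ge1-\alpha(K_n)$.

Now let $a_n\ge c_n$ and $F\in\Theta_n(0,1,a_n)$. There is $x\in[0,1]$ with $|F(x)-x|>\lambda$. If $F(x)<x-\lambda$, choose $k$ with $x_k^+\le x<x_k^++1/n$; then $F(x_k^+)<k/n$. If $F(x)>x+\lambda$, choose $k$ with $x_k^--1/n\le x<x_k^-$; then $F(x_k^--0)>(k-1)/n$.

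In both cases $1\le k\le n$ and $g_k\le n^{-1/2}\le2\sigma_k$. So $k\in D_n(F)$ and $J_n(F)\ge\bar\Phi(2)$. Theorem \ref{t1} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t6}]
Put $\ell=n^{r-1/2}$, so that $\lambda=o(\ell)$. For $f\in\Psi_n$ the function $u$ is Lipschitz with constant $L/\ell$ and vanishes at $0$ and $1$.

Suppose $c_n-a_n\le C\sqrt\ell$. Take $x$ with $|u(x)|>a_n$. Then $\min(x,1-x)\ge a_n\ell/L$. Choose $k$ with $|x_k^+-x|\le1/n$ if $u(x)<0$, and with $|x_k^--x|\le1/n$ if $u(x)>0$. By (\ref{marg}), $g_k\le C\sqrt\ell$, while $\sigma_k\ge C^{-1}\sqrt\ell$. So $k\in D_n(F)$ and $J_n(F)\ge\bar\Phi(C)$. Theorem \ref{t1} gives $\alpha$-uniform consistency.

Conversely, suppose $(c_n-a_n)/\sqrt\ell\to\infty$ along a subsequence. Put $a_n'=a_n+1/n$ and
$$u(x)=\max\bigl(0,\ a_n'-|Lx/\ell-a_n'|\bigr).$$
The corresponding $f$ lies in $\Psi_n$, and $S_n(F)\le C\ell$. By (\ref{marg}), $g_k\ge(c_n-a_n)/2$ for all $k$. Also $s_k\le s^*:=\log(C\ell)$ for $k\in D_n(F)$.

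Put $z^*=\frac12(c_n-a_n)e^{-s^*/2}$, so that $z^*\to\infty$. Since $\sigma_k\le e^{s_k/2}$, we have $z_k\ge z^*e^{(s^*-s_k)/2}$. By the triangle inequality, $h_{D_n(F)}(s)\ge z^*e^{|s-s^*|/2}$. Hence $J_n(F)\le\bar\Phi(z^*)\to0$. By Theorem \ref{t1} the sets are not $\alpha$-uniformly consistent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t7}]
Put $\ell=n^{-1/4}$. The function $u_n$ is nonnegative, bounded and supported on $[0,2\sqrt\ell]$, so $S_n(F_n)\to0$. Its Lipschitz constant is $O(n^{1/4})$, and (\ref{marg}) gives
$$g_k=c_n-u_n(t_k)+O(n^{-1/4}).$$
Hence $D_n=D_n(F_n)$ contains all $k$ with $\ell\le t_k\le\sqrt\ell$, and only indices with $t_k\le2\sqrt\ell$.

On $[0,2\sqrt\ell]$ we have $c_n-u_n(t)\ge w_n\sqrt{\max(t,\ell)}$, with equality on $[\ell,\sqrt\ell]$. Put $w^\pm=w_n(1\pm Cn^{-1/8})$ with $C$ large enough, and let $B=[\log\ell,\log(3\sqrt\ell)]$. For $k\in D_n$,
$$z_k\ge w^-\sqrt{\max(1,\ell/t_k)}\ge w^-e^{\operatorname{dist}(s_k,B)/2}.$$
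Thus $\min_{D_n}z_k\to\infty$, and $h_{D_n}(s)\ge w^-e^{\operatorname{dist}(s,B)/2}$ for all $s$.

For $\ell\le t_k\le\sqrt\ell$ we have $z_k=w_n(1+O(n^{-1/8}))$. The corresponding points $s_k$ have spacings $O(n^{-3/4})$ and span an interval of length $\frac18\log n+O(1)$. On that interval $h_{D_n}\le w^+$. The two bounds on $h_{D_n}$ give
$$J_n(F_n)\asymp w_n\varphi(w_n)\log n\asymp(\log\log n)^{(1-\gamma)/2}.$$
The result follows from Theorem \ref{t1}.
\end{proof}

\end{document}
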